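\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\capm}{cap}

\begin{document}

\title{Tight Bounds for the Curse of Dimensionality in Pivot-based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a pivot-based index can save over the linear scan when $n$ datapoints are sampled from a domain with normal concentration of measure in dimension $d$. The pivots may be any points of the domain, chosen after seeing the data, and only distance computations are charged. The best previous lower bound in this model was $\Omega(n/(d\log n))$.

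If balls have VC dimension $O(d)$, we prove the bound $\Omega(n/d)$ and show that it is optimal. For the usual domains we prove $\Omega(n)$. For Euclidean spaces and Hamming cubes we prove exactly $n$: on a typical query, no choice of pivots saves a single distance computation. The bounds hold for all but an exponentially small fraction of queries, allow $n$ to be exponential in $d$, and extend to adaptive randomized search.

On spheres we show that the linear regime ends at $n=\varphi^{d/2}$, where $\varphi$ is the golden ratio, and we compute the exponent of the optimal cost beyond that point.
\end{abstract}

\section{Introduction}
A pivot table stores the distances from the datapoints to some reference points, and uses the triangle inequality to avoid comparing the query with the entire dataset \cite{Cha01}. In high dimensions it is observed to do hardly better than a linear scan. The difficulty in proving this is that the pivots may be fitted to the data.

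Volnyansky and Pestov \cite{Vol09} approached the problem through statistical learning theory. They sample $n$ points from a normal L\'evy family whose balls have VC dimension $O(d)$, where $d=\omega(\log n)$ and $d=n^{o(1)}$. Their main theorem says that with $k=o(n/d)$ pivots, half of the queries cost nearly $n$. Pestov \cite[Th.~4.1]{Pes12} later gave a corrected version with $k=o(n/(d\log n))$, which yields the lower bound $\Omega(n/(d\log n))$ for arbitrary tables. Neither statement excludes a table with, say, $n/\sqrt d$ pivots that answers queries in time $o(n)$.

We settle whether such tables exist. Under the hypotheses of \cite{Vol09} they can, and the best possible general lower bound has order $n/d$. In all the examples of that paper, and in many others, they cannot. The earlier proofs bound the VC dimension of the region discarded by all the pivots together. We instead bound the number of datapoints that a single pivot can discard, uniformly over the domain (Sect.~\ref{s:learn}). Depending on the geometry, that number is $O(d)$, $O(1)$, or one.

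The lower bounds are Theorem~\ref{t:main}. They are followed by the matching example (Theorem~\ref{t:sharp}) and by the threshold for spheres (Theorem~\ref{t:sphere}).

\section{Domains, datasets, and queries}
A {\em domain} is a separable metric space $(\Omega,\rho)$ with a Borel probability measure $\mu$. A {\em dataset} is an i.i.d.\ sample $X=(x_1,\dots,x_n)$ from $\mu$. Query centres $q$ also follow $\mu$, and we write $\rho(q,X)=\min_i\rho(q,x_i)$.

The {\em range query} $(q,r)$ asks for the datapoints at distance at most $r$ from $q$. For $\kappa\ge1$, a {\em $\kappa$-approximate nearest neighbour} of $q$ is a datapoint at distance at most $\kappa\rho(q,X)$. Exact search is the case $\kappa=1$. The cost of a query is the number of distances computed, and preprocessing is free.

\section{Pivots and distance-based schemes}
A point $p\in\Omega$ {\em discards} $x$ for the query $(q,r)$ if
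\[|\rho(q,p)-\rho(x,p)|>r.\]
It then discards $x$ for all smaller radii too. A table with $k$ pivots computes the distances from $q$ to the pivots, and then to each datapoint that none of them discards. If no pivot discards more than $m\ge1$ datapoints, then
\begin{equation}\label{e:cost}
\text{cost}\ \ge\ k+\max\{n-km,0\}\ \ge\ n/m.
\end{equation}

We also consider a wider class of algorithms, a version of the black-box model of Krauthgamer and Lee \cite{Kra05}.

\begin{definition}
A {\em distance-based scheme} stores a {\em pool} $P$, where $X\subseteq P\subseteq\Omega$, together with any information about $\Omega$, $X$ and $P$. It learns about $q$ only by asking for values $\rho(q,p)$ with $p\in P$, adaptively and using random coins. It has {\em factor} $\kappa$ and {\em success probability} $\beta$ if, for every point $q$ of every metric space containing $\Omega$, it returns a $\kappa$-approximate nearest neighbour with probability at least $\beta$.
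\end{definition}

Thus its correctness must rest on the metric axioms alone, as it does for AESA, vp-trees and M-trees. The next lemma uses a one-point extension of the metric, a familiar device \cite{Kra05,Het20}.

\begin{lemma}\label{l:adv}
Suppose that $q,x_1,\dots,x_n\in\Omega$ are at pairwise distances greater than $\kappa r>0$, and that each $p\in P$ discards at most $m$ datapoints for $(q,r)$. Then a scheme with pool $P$, factor $\kappa$ and success probability $\beta$ has expected cost at least $(\beta n-1)/m$ on $q$.
\end{lemma}

\begin{proof}
Fix a datapoint $x$. For $z\in\Omega$ let $f(z)$ be the middle one of the three numbers
\[\rho(x,z)-r,\qquad \rho(q,z),\qquad \rho(x,z)+r.\]
This function is 1-Lipschitz, and it is positive because $\rho(q,x)>r$. It also satisfies $f(z)+f(z')\ge\rho(z,z')$. This is clear if $f\ge\rho(q,\cdot)$ at both points. Otherwise we have, say, $f(z)=\rho(x,z)+r$, and we add the inequality $f(z')\ge\rho(x,z')-r$. So we may adjoin to $\Omega$ a point $q_x$ with $\rho(q_x,\cdot)=f$.

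We have $f(x)=r$, while $f(y)>\kappa r$ for every other datapoint $y$. Hence $x$ is the only correct answer for $q_x$. Also $f(p)=\rho(q,p)$ unless $p$ discards $x$ for $(q,r)$. With the same coins, the runs on $q$ and $q_x$ agree until such a $p$ is asked for. For the run on $q$ this gives
\[\beta\le\Pr[\text{returns }x]+\Pr[\text{asks for a $p$ discarding }x].\]
Summing over $x$, we obtain $\beta n\le1+m\,\mathrm E(\text{cost})$.
\end{proof}

\section{Concentration of measure}
Write $A_\eps$ for the open $\eps$-neighbourhood of a set $A$. The {\em concentration function} of a domain is
\[\alpha(\eps)=\sup\{1-\mu(A_\eps):\mu(A)\ge1/2\},\qquad\eps>0.\]
Let $f$ be 1-Lipschitz with median $M$. Applying the definition to $\{f\le M\}$ and to $\{f\ge M\}$ gives
\begin{equation}\label{e:lip}
\mu\{|f-M|\ge\eps\}\le2\alpha(\eps).
\end{equation}

\begin{definition}
Domains $(\Omega_d,\rho_d,\mu_d)$ form a {\em normal L\'evy family} if $\alpha_d(\eps)\le Ce^{-c\eps^2d}$ for all $d$ and $\eps$, with constants $C>0$ and $0<c\le1$. The family is {\em normalized} if 1 is a median of the distance between two independent points.
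\end{definition}

In \cite{Vol09} the median distance is $\Theta(1)$. Rescaling it to 1 changes only $c$.

\begin{example}
After rescaling, spheres, Euclidean balls, Gaussian spaces and Hamming cubes are such families \cite{Mil86}. By the {\em Hamming cube} we shall mean $\{0,1\}^d$ with the uniform measure and the distance $\frac2d\sum_j|x_j-y_j|$.
\end{example}

\section{Typical distances in L\'evy families}
In this section and the next, fix a normalized normal L\'evy family and a number $0<\eps\le1/12$. Put
\[b=c\eps^2/100,\qquad N=e^{bd}.\]
We drop the index $d$, and assume that $d$ is large in terms of $C$, $c$ and $\eps$. Let $M(p)$ be the least median of $\rho(p,\cdot)$. It is a 1-Lipschitz function of $p$. The two lemmas below are quantitative forms of \cite[Th.~2.1, Prop.~2.2]{Pes12}.

\begin{lemma}\label{l:dist}
For every $p\in\Omega$ and independent $x,y\sim\mu$,
\begin{align*}
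\Pr[\,|\rho(p,x)-M(p)|\ge\eps\,]&\le N^{-6},\\
\Pr[\,|\rho(x,y)-1|\ge\eps\,]&\le N^{-6},
\end{align*}
and $M(p)\ge1/3$.
\end{lemma}

\begin{proof}
For large $d$ we have $4\alpha(\eps/4)\le N^{-6}<1/4$, so the first bound follows from \eqref{e:lip}.

Let $M_0$ be a median of the function $M$. Apply \eqref{e:lip} to $\rho(x,\cdot)$ and to $M$. The event $|\rho(x,y)-M_0|<\eps/2$ then has probability at least $1-4\alpha(\eps/4)>1/2$. It therefore meets both $\{\rho\le1\}$ and $\{\rho\ge1\}$. Thus $|M_0-1|<\eps/2$, and the second bound follows.

If $M(p)<1/3$, then $\rho(x,y)<2/3$ with probability at least $1/4$, contrary to the second bound.
\end{proof}

Call $q$ {\em typical} for $X$ and $P$ if all the pairwise distances in the list $q,x_1,\dots,x_n$ lie in $(1-\eps,1+\eps)$, and $|\rho(q,p)-M(p)|<\eps$ for every $p\in P$.

\begin{lemma}\label{l:typ}
Let $n\le N$. With probability at least $1-2N^{-3}$, the dataset has the following property. For every $P\subseteq\Omega$ with $|P|\le N$, the typical centres have measure at least $1-N^{-1}$.
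\end{lemma}

\begin{proof}
The condition on the distances within $X$ fails with probability at most $N^{-4}$. The set of $q$ with $|\rho(q,x_i)-1|\ge\eps$ for some $i$ has expected measure at most $N^{-5}$. Its measure therefore exceeds $N^{-2}$ with probability at most $N^{-3}$. Any given $P$ excludes a further set of measure at most $N^{-5}$.
\end{proof}

\section{Statistical learning with a margin}\label{s:learn}
Sauer's lemma (see \cite{Vap98}) says that a class of VC dimension at most $\Delta$ has at most $(s+1)^\Delta$ traces on $s$ points, and at most $(es/\Delta)^\Delta$ if $s\ge\Delta\ge1$. We only need to count the traces of balls that leave a gap. Such objects belong to the theory of partial concept classes \cite{Alo21}. For balls in Banach spaces, see \cite{Iva26}.

\begin{definition}
Let $Y=(y_1,\dots,y_s)$ be a list of points of $\Omega$. A set $I$ of indices is {\em $\eps$-cut} if some $p\in\Omega$ satisfies
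\[\rho(p,y_i)+\eps<\rho(p,y_j)\quad\text{for all }i\in I,\ j\notin I.\]
Let $e^G$ be the largest number of $\eps$-cut sets for a list of length at most $e^d$ and diameter at most 2.
\end{definition}

\begin{lemma}\label{l:G}
If closed balls have VC dimension $O(d)$, then $G=O(d^2)$. Regardless of VC dimension, $G=O(d)$ in each of the following cases:
\begin{enumerate}
\item[(a)] for each fixed radius, $\Omega_d$ is covered by $e^{O(d)}$ balls of that radius;
\item[(b)] $\Omega_d\subseteq(\mathbb R^D,L^\infty)$, where $D=O(d)$;
\item[(c)] $\Omega_d$ is a subset of a Hilbert space of any dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonempty cut set is the trace of a closed ball, so the first claim follows from Sauer's lemma.

(a) Take an $\eps/4$-net of size $e^{O(d)}$. A set that is $\eps$-cut by $p$ is $\eps/2$-cut by a net point $p'$. The numbers $\rho(p',y_i)$ lie in an interval of length 2, so they leave at most $4/\eps$ gaps longer than $\eps/2$. Each net point thus accounts for at most $4/\eps$ nonempty proper cut sets.

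(b) Translate so that $Y\subseteq[-2,2]^D$. If $R=\|p\|_\infty>6$, put
\[p'_j=\operatorname{sgn}(p_j)\max\{|p_j|-R+6,\,0\}.\]
For $y\in Y$, both $\|y-p\|_\infty$ and $\|y-p'\|_\infty$ are attained among the coordinates with $|p_j|\ge R-4$. On these coordinates $|y_j-p_j|=|y_j-p'_j|+R-6$. So $p$ and $p'$ cut the same sets. Now argue as in (a), with a net of $[-6,6]^D$.

(c) This is the classical margin argument \cite{Vap98}, applied after lifting to a paraboloid. Translate so that $0\in Y$, and put $\hat y=(y,\|y\|^2)$. Then $\|\hat z-\hat y\|^2\le20$ for $y,z\in Y$.

Suppose the cut sets shatter $2j$ entries $y_1,z_1,\dots,y_j,z_j$. For any signs $\sigma_i$ there is a $p$ such that
\[\sigma_i(\|z_i-p\|-\|y_i-p\|)>\eps\quad\text{for all }i.\]
Let $w=(-2p,1)$. Since $\|w\|\le1+2\|p\|$,
\[\|z_i-p\|+\|y_i-p\|\ge\max\{\eps,2\|p\|-4\}\ge\eps\|w\|/6.\]
Multiplying gives $\sigma_i\langle\hat z_i-\hat y_i,w\rangle\ge\eps^2\|w\|/6$, and so
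\[\Big\|\sum_i\sigma_i(\hat z_i-\hat y_i)\Big\|\ge j\eps^2/6.\]
The mean square of the left side over all signs is at most $20j$. Hence $j\le720\eps^{-4}$. The cut sets of $Y$ therefore have VC dimension $O(1)$, and Sauer's lemma applies.
\end{proof}

Call $x$ an {\em outlier} for $p$ if $|\rho(p,x)-M(p)|>2\eps$. We bound the number of outliers by symmetrization with a second sample longer than the first, as in the theory of $\eps$-nets \cite{Kom92}. Concentration lets us make that sample exponentially long, and it also supplies the margin.

\begin{theorem}\label{t:out}
Let $n\le N$. With probability at least $1-8N^{-2}$, every $p\in\Omega$ has at most $4+2G/(bd)$ outliers in $X$.
\end{theorem}

\begin{proof}
Put $\ell=\lceil2+G/(bd)\rceil$ and $s=\lceil N^2\rceil\le e^d$. We may assume $\ell\le n$. Let $\mathcal E$ be the event that for some $p$ there are $\ell$ indices $i$ with $\rho(p,x_i)<M(p)-2\eps$.

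Draw an independent sample $Z$ of size $s-\ell$. For an $\ell$-element set $I\subseteq\{1,\dots,n\}$, let $Y_I$ be the list $(x_i)_{i\in I}$ followed by $Z$. Let $\mathcal E'$ be the event that the first $\ell$ positions of some $Y_I$ form an $\eps$-cut set. Both events are open, hence measurable.

Fix $X\in\mathcal E$ and a witness $p$. By Lemma~\ref{l:dist}, with probability at least $1-sN^{-6}\ge1/2$ all $z\in Z$ satisfy $|\rho(p,z)-M(p)|<\eps$. In that case $\mathcal E'$ occurs. Thus $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

The diameter of $X\cup Z$ exceeds 2 with probability at most $\binom{n+s}2N^{-6}\le N^{-2}$. For a fixed $I$, the entries of $Y_I$ are exchangeable. So the probability that $Y_I$ has diameter at most 2 and that its first $\ell$ positions are cut is at most $e^G/\binom s\ell$. Since $\binom n\ell/\binom s\ell\le(n/s)^\ell$,
\[\Pr(\mathcal E')\le N^{-2}+e^GN^{-\ell}\le2N^{-2}.\]

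Outliers with $\rho(p,x_i)>M(p)+2\eps$ are treated in the same way, the cut set now being the last $s-\ell$ positions. Outside an event of probability $8N^{-2}$, every $p$ therefore has at most $2(\ell-1)$ outliers.
\end{proof}

\section{Main result}
We call a sequence of real normed spaces {\em uniformly convex} if there is one $\delta>0$ such that, in each of them,
\begin{equation}\label{e:uc}
\|u\|,\|v\|\le1,\ \|u+v\|\ge2-\delta\ \Longrightarrow\ \|u-v\|<\tfrac14.
\end{equation}
Euclidean spaces qualify, and so do $L^p$ spaces for a fixed exponent $1<p<\infty$ \cite{Cla36}.

\begin{theorem}\label{t:main}
Let $(\Omega_d,\rho_d,\mu_d)$ be a normalized normal L\'evy family, and fix $\kappa\ge1$. There are $b>0$ and numbers $m_d\ge1$ with the following property. Let $d$ be large and $n\le e^{bd}$. With probability at least $1-e^{-bd}$ over the dataset, for every $P\subseteq\Omega_d$ with $|P|\le e^{bd}$, all centres $q$ outside a set of measure at most $e^{-bd}$ satisfy (A) and (B).
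\begin{enumerate}
\item[(A)] For every $r\ge\rho(q,X)/\kappa$, each point of $P$ discards at most $m_d$ datapoints. Hence any $k$ pivots from $P$, even if selected with knowledge of $q$, give
\[\mathrm{cost}\ \ge\ \max\{n-km_d,\ n/m_d\}.\]
\item[(B)] Every distance-based scheme with pool $P$, factor $\kappa$ and success probability $\beta$ has expected cost at least $(\beta n-1)/m_d$ on $q$.
\end{enumerate}
One can take:
\begin{enumerate}
\item[(i)] $m_d=O(d)$, if closed balls have VC dimension $O(d)$;
\item[(ii)] $m_d=O(1)$, in cases (a), (b), (c) of Lemma~\ref{l:G};
\item[(iii)] $m_d=1$, if $\kappa=1$ and the $\Omega_d$ are Hamming cubes, or are subsets of a uniformly convex sequence of normed spaces of any dimensions.
\end{enumerate}
\end{theorem}

\begin{proof}
We shall choose $\eps$, and a radius $r_0$ with $\kappa r_0\le1-\eps$, and show that for typical $q$ each $p\in P$ discards at most $m_d$ datapoints for $(q,r_0)$. For such $q$ we have $\rho(q,X)/\kappa>r_0$. Then (A) follows from \eqref{e:cost}, and (B) from Lemma~\ref{l:adv}. We assume the conclusions of Lemma~\ref{l:typ} and Theorem~\ref{t:out}. They fail with total probability at most $2N^{-3}+8N^{-2}\le e^{-bd}$.

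{\em The general bound, and cases (i), (ii).} Take $\eps=1/(12\kappa)$ and $r_0=3\eps$. Since $|\rho(q,p)-M(p)|<\eps$, a point discarded by $p$ is an outlier for $p$. So $m_d=4+2G/(bd)$ will do, and Lemma~\ref{l:G} gives (i) and (ii).

{\em Uniformly convex spaces.} Take $\eps=\min\{\delta/10,1/12\}$ and $r_0=1-\eps$. For $p\in P$ we have $t=\|q-p\|\ge1/3-\eps\ge1/4$. For a datapoint $x$ put
\[u=(q-p)/t,\qquad v_x=(x-q)/(1+\eps).\]
Both vectors have norm at most 1. A discarded point $x$ is of one of two kinds.

If $\|x-p\|<t-r_0$, choose a functional $\phi$ of norm one with $\phi(u)=1$. Then $\phi(q-x)=t-\phi(x-p)>r_0$, and so $\|u-v_x\|\ge2-2\eps$. By \eqref{e:uc}, $\|v_x+u\|<1/4$.

If $\|x-p\|>t+r_0$, choose $\phi$ of norm one with $\phi(x-p)=\|x-p\|$. Then
\[\phi(x-q)+t\phi(u)>t+1-\eps.\]
As $\phi(u)\le1$ and $\phi(x-q)\le1+\eps$, this forces $\phi(x-q)>1-\eps$ and $\phi(u)>1-2\eps/t\ge1-8\eps$. Thus $\|u+v_x\|\ge2-10\eps$. By \eqref{e:uc}, $\|v_x-u\|<1/4$.

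Two discarded points of the same kind would be at distance less than $(1+\eps)/2$. Two of different kinds would be at distance more than $2r_0$. Both are impossible, since their distance lies in $(1-\eps,1+\eps)$.

{\em Hamming cubes.} Take $\eps=1/12$ and $r_0=1-\eps$. Here $|M(p)-1|\le1/d$, so $|\rho(q,p)-1|<2\eps$. The antipode $\bar p$ satisfies $\rho(x,\bar p)=2-\rho(x,p)$. A discarded point is therefore within $3\eps=1/4$ of $p$ or of $\bar p$. Two such points would be at distance at most $1/2$ or at least $3/2$, which is again impossible.
\end{proof}

\begin{remark}
A table with more than $e^{bd}$ pivots costs more than $n$, so the bound $n/m_d$ holds for tables of every size.

Case (i) with $\kappa=1$ and $k=o(n/d)$ contains the main theorem of \cite{Vol09} as originally stated. This includes its assertion on infinite products, because $\sum_de^{-bd}<\infty$. The assumption $d=n^{o(1)}$ is dropped, $d=\omega(\log n)$ becomes $d\ge b^{-1}\ln n$, and half of the queries become all but a fraction $e^{-bd}$.

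In case (ii) the cost is $(1-o(1))n$ whenever $k=o(n)$. This case covers the three geometries for which \cite{Vol09} computes VC bounds. It also covers spheres, all domains with $e^{O(d)}$ points, and uniformly bounded subsets of arbitrary normed spaces of dimension $O(d)$.
\end{remark}

\subsection{The factor $d$ is necessary}
Concentration and VC dimension alone do not imply a linear lower bound.

\begin{theorem}\label{t:sharp}
There is a normalized normal L\'evy family, with closed balls of VC dimension $O(d)$, for which the following holds. If $n\le e^d$, almost every dataset has a pivot table that answers $(q,\rho(q,X))$ at cost at most $2\lceil n/d\rceil+1$, for all $q$ outside a set of measure at most $e^{-d}$.
\end{theorem}

\begin{proof}
{\em The domain.} There are connected 6-regular graphs of arbitrarily large girth whose second eigenvalue is at most $2\sqrt5$ \cite{Lub88}. Take one of girth at least $100^d$, with vertex set $V$, and write $|vw|$ for the graph distance. By the spectral bound on edge expansion, at least $(3-\sqrt5)|B|$ edges leave any set $B$ with $|B|\le|V|/2$. So adding its neighbours enlarges $B$ by a factor of at least $1.1$. Also, at most $6^d\le e^{-2d}|V|$ vertices are at distance less than $d$ from a given vertex.

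Put $g(v,w)=\min\{|vw|/d,1\}$ and $U=[0,1/(2d)]$. Give $\Omega^0=V\times U$ the uniform measure and the metric $g(v,v')+|u-u'|$. Adjoin a set $\Omega^1$ of measure zero, with one point $p_{S,\sigma}$ for each $S\subseteq V$ with $1\le|S|\le d$ and each $\sigma=\pm1$. Distinct new points are at distance 3, and
\[\rho(p_{S,\sigma},(v,u))=3+g(v,S)+\sigma u.\]
These functions are 1-Lipschitz on $\Omega^0$ with values in $[5/2,9/2]$, and $\Omega^0$ has diameter at most $3/2$. So the triangle inequality holds on $\Omega=\Omega^0\cup\Omega^1$. The median distance lies in $[1,3/2]$, and dividing the metric by it affects none of the claims.

{\em Concentration.} Let $\mu(A)\ge1/2$. The projection $A'$ of $A\cap\Omega^0$ to $V$ contains at least half of the vertices. Let $B$ be the set of vertices at graph distance more than $j$ from $A'$. Its $j$-neighbourhood misses $A'$, so $1.1^j|B|\le|V|/2$. Hence $\alpha((j+1)/d)\le1.1^{-j}/2$ for all integers $j\ge0$. Together with $\alpha\le1/2$, this gives $\alpha(\eps)\le1.1^{-\eps d}$. As $\alpha(\eps)=0$ for $\eps\ge2$, we get $\alpha(\eps)\le1.1^{-\eps^2d/2}$ for all $\eps>0$.

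{\em The index.} Split the datapoints $(v_i,u_i)$ into $\lceil n/d\rceil$ groups of size at most $d$. For the vertex set $S$ of each group, use the two pivots $p_{S,\pm1}$. Outside a set of measure $ne^{-2d}\le e^{-d}$, the centre $q=(v,u)$ has $g(v,v_i)=1$ for all $i$. If $x_i$ belongs to the group of $S$, then
\[\rho(p_{S,\sigma},q)-\rho(p_{S,\sigma},x_i)=1+\sigma(u-u_i).\]
For one of the two signs this equals $\rho(q,x_i)$. So only the nearest neighbours survive. The $u_i$ are almost surely distinct, and then the nearest neighbour is unique for almost every such $q$.

{\em Balls in a tree.} Any finite set $Y$ of vertices of a tree can be 2-coloured so that each ball containing two or more points of $Y$ contains both colours. This is known (cf.\ \cite{Tam83}), and here is a proof.

List $Y$ by nondecreasing distance from a root $o$. Give each point $y$ after the first the colour opposite to that of a nearest earlier point $y^*$. Suppose a ball with centre $w$ contains $y$ and an earlier point $y'$. The four-point inequality for trees gives
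\[|y^*y'|+|yo|\le\max\{|y^*y|+|y'o|,\ |y'y|+|y^*o|\},\]
whence $|y^*y'|\le|yy'|$. It also gives
\[|wy^*|+|yy'|\le\max\{|wy|+|y^*y'|,\ |wy'|+|y^*y|\}.\]
Therefore $|wy^*|\le\max\{|wy|,|wy'|\}$, and the ball contains $y^*$.

{\em VC dimension.} Consider the sets
\[A_{S,j}=\{v:g(v,S)\le j/d\},\qquad1\le|S|\le d,\ j\in\mathbb Z.\]
Each is empty, or all of $V$, or a union of at most $d$ graph balls of radius less than $d$. We claim that this class has VC dimension at most $2d$.

Let $Y\subseteq V$ have $2d+1$ points. The vertices at distance less than $d$ from $Y$ number at most $(2d+1)6^d<100^d$, so they induce a forest. Every nonempty trace on $Y$ of a ball of radius less than $d$ is the trace of a ball in this forest. Colour $Y$ as above in each tree, and take $d+1$ points of one colour. A ball whose trace lies within these points contains at most one of them. So they are not the trace of any $A_{S,j}$, which proves the claim.

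A closed ball of $\Omega$ meets $\Omega^0$ in a set $\{g(v,S)+h(u)\le t\}$, where $h(u)$ is $\pm u$ or $|u-u_0|$. The values of $g$ are multiples of $1/d$, and $h$ varies by less than $1/d$. So this set has the form
\[(A_{S,j-1}\times U)\cup(A_{S,j}\times J)\]
for an interval $J$. If balls shatter $z\ge2d$ points of $\Omega^0$, Sauer's lemma gives $2^z\le(ez/2d)^{4d}(z+1)^2$. Hence $z=O(d)$.

Now suppose balls shatter $z$ points $p_{S,\sigma}$ of $\Omega^1$. Balls centred in $\Omega^1$ give at most $z+2$ traces. For a centre $(v,u)$, the $z$ numbers $g(v,S)$ all equal 1, except for at most $zd6^d$ vertices $v$. Given these numbers, the trace is determined by one threshold for each sign. Hence
\[2^z\le z+2+(1+zd6^d)(d+2)^2,\]
and again $z=O(d)$. Any shattered subset of $\Omega$ splits into one shattered set of each kind.
\end{proof}

\subsection{The threshold on spheres}
On spheres we can find exactly how large $n$ must be for the linear bound to fail. Give $\mathbb S^d\subseteq\mathbb R^{d+1}$ the geodesic distance and the uniform measure. Let $T$ be the infimum, over all pivot tables for $X$, of the $\mu$-average cost of the queries $(q,\rho(q,X))$. Put $\varphi=(1+\sqrt5)/2$.

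\begin{theorem}\label{t:sphere}
Suppose $n^{2/d}\to\nu\in[1,\infty)$, and define $\theta\in(0,\pi/2]$ by $\sin^2\theta=1/\nu$.
\begin{enumerate}
\item If $\nu<\varphi$, there is $a>0$ such that $\Pr[T\ge an]\to1$.
\item If $\nu>\varphi$, then $T^{2/d}$ converges in probability to
\[\tau=\frac{3+\sqrt{1-4\tan^2(\theta/2)}}2<\min\{\nu,2\}.\]
\end{enumerate}
\end{theorem}

So the cost changes from linear to polynomially sublinear at $d=2\log_\varphi n\approx2.88\log_2n$.

\begin{proof}
{\em Two volume estimates.} Let $\capm(t)$ be the measure of a cap of radius $t\le\pi/2$. It is proportional to
\[\int_0^t\sin^{d-1}s\,ds=\sin^dt\int_0^1\frac{y^{d-1}\,dy}{\sqrt{1-y^2\sin^2t}}.\]
The last integral increases with $t$ and is at least $1/d$. Hence
\begin{equation}\label{e:cap}
\sin^dt/(\pi d)\le\capm(t)\le\sin^dt.
\end{equation}

For $0<r<g<\pi$ put
\[\lambda=\frac{\sin(r/2)}{\sin(g/2)},\qquad H(g,r)=\frac1{1-\lambda^2}.\]
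The function $H$ decreases in $g$. Let $\rho(q,x)=g$, and let $w$ be the measure of the set of pivots that discard $x$ for $(q,r)$. We claim that
\begin{equation}\label{e:w}
H(g,r)^{-d/2}/(\pi d)\le w\le H(g,r)^{-(d-1)/2}.
\end{equation}
Write $\rho(p,q)=s-h$ and $\rho(p,x)=s+h$. Then $|h|\le g/2$, and $p$ discards $x$ exactly when $|h|>r/2$. The coordinates of $p$ along the orthogonal directions $q-x$ and $q+x$ are
\[\xi=\frac{\sin s\,\sin h}{\sin(g/2)},\qquad\eta=\frac{\cos s\,\cos h}{\cos(g/2)}.\]
Thus $\xi>\lambda$ implies that $p$ discards $x$, which in turn implies $\xi^2+\eta^2\ge\lambda^2$. The first condition defines a cap, to which \eqref{e:cap} applies. The last has probability $(1-\lambda^2)^{(d-1)/2}$, since $\xi^2+\eta^2$ has the Beta$(1,(d-1)/2)$ distribution. This proves \eqref{e:w}. For $g\le r$, no pivot discards $x$.

{\em A lower bound for all tables.} Fix $0<r<r'<\theta\le g\le\pi/2$ and $\zeta>0$. Take an $(r'-r)/2$-net of the sphere with at most $e^{Ld}$ points, where $L$ is constant. For a net point $p$ let
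\[Z_p=\sum_i\mu\{q:\rho(q,x_i)\le g,\ p\text{ discards }x_i\text{ for }(q,r)\}.\]
The summands are independent and lie in $[0,1]$. By rotation invariance, their expectation is unchanged if $p$ is made uniformly random. So \eqref{e:w} gives
\[\mathrm EZ_p\le W:=n\capm(g)H(g,r)^{-(d-1)/2}.\]
Put $K=1+(L+1)/\zeta$ and $t=\max\{K,e^{1+\zeta d}W\}$. The Chernoff bound gives
\[\Pr[Z_p\ge t]\le(eW/t)^t\le e^{-\zeta dK}.\]
With probability at least $1-e^{-d}$, therefore, $Z_p<t$ for all net points.

Let $Q=\{q:\rho(q,X)\ge r'\}$ and
\[I=\int_Q|\{i:\rho(q,x_i)\le g\}|\,d\mu(q).\]
We always have $I\le n\capm(g)$. By \eqref{e:cap},
\begin{align*}
\mathrm EI&=n(\capm(g)-\capm(r'))(1-\capm(r'))^{n-1}\\
&=(1-o(1))\,n\capm(g).
\end{align*}
So $I\ge n\capm(g)/2$ with probability tending to 1.

If a pivot discards a point at a radius of at least $r'$, the nearest net point discards it at radius $r$. Each pivot therefore removes at most $t$ from the integral $I$. A table with $k$ pivots has average cost at least $k+\max\{I-kt,0\}\ge I/t$. With probability tending to 1, then,
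\begin{equation}\label{e:low}
2T\ge\min\big\{n\capm(g)/K,\ e^{-1-\zeta d}H(g,r)^{(d-1)/2}\big\}.
\end{equation}

{\em The case $\nu<\varphi$.} Here $(\nu\cos\theta)^2=\nu^2-\nu<1$. Choose $r<\theta$ with $H(\pi/2,r)=1/\cos r>\nu$, and take $g=\pi/2$. For small $\zeta$, the second term in \eqref{e:low} eventually exceeds $n$. So $T\ge n/(4K)$.

{\em The case $\nu>\varphi$.} As $g$ goes from $\theta$ to $\pi/2$, the function $\nu\sin^2g$ increases from 1 to $\nu$, while $H(g,\theta)$ decreases from $\infty$ to $1/\cos\theta<\nu$. Let $g$ be their crossing point and $\tau<\nu$ their common value.

To compute $\tau$, put $A=\sin^2(\theta/2)$ and $B=\sin^2(g/2)$. The crossing equation reads $(1-B)(B-A)=A(1-A)$. Therefore
\[\tau-1=\frac A{B-A}=\frac{1-B}{1-A}>\frac12,\]
and $(\tau-1)(2-\tau)=A/(1-A)=\tan^2(\theta/2)$. This gives the stated formula. Taking $r$ close to $\theta$ and $\zeta$ close to 0 in \eqref{e:low} proves the lower bound on $T^{2/d}$.

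For the upper bound take $\theta<r<g$, and use
\[k=\lceil\pi d\,H(g,r)^{d/2}\ln n\rceil\]
independent uniform pivots. By \eqref{e:w}, a datapoint farther than $g$ from $q$ survives at radius $r$ with probability at most $1/n$. Also $\Pr[\rho(q,X)>r]\le e^{-n\capm(r)}$. Hence
\[\mathrm ET\le k+n\capm(g)+1+ne^{-n\capm(r)}.\]
The last term tends to 0, because $n\capm(r)$ grows exponentially in $d$. Now apply Markov's inequality and take $r$ close to $\theta$.
\end{proof}

\subsection{Conclusion}
Under the hypotheses of \cite{Vol09}, the best possible lower bound for pivot tables has order $n/d$. On the standard domains the optimal cost has order $n$. For exact search in Euclidean spaces and Hamming cubes, the linear scan is itself an optimal table on typical queries.

The closest earlier result that we know of is the bound $\Omega(n/(d\log n))$ of \cite{Pes12}. That paper also obtains $(1-o(1))n$ when the pivots are required to be datapoints. For metric trees, \cite{Pes13} proves $\Omega(n^{1/4})$ for general classes of decision functions. When those functions are computed from distances to stored points, part (B) of Theorem~\ref{t:main} raises this to $\Omega(n/d)$, $\Omega(n)$ or $n-1$ in our three cases. The lower bounds of \cite{Kra05} concern worst-case queries, and \cite{Het20} expresses the optimal cost of a given instance as a domination number. For $k$-d trees, a different class of indexes, degeneration to a full scan at $d=\Omega(\log n)$ is proved in \cite{Baz26}.

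An upper bound of the form $k+c^d$ for pivot tables appears in \cite{Far93}, but its specialization to Euclidean domains is in fact superexponential \cite[Sect.~4.1.4]{Pes12}. Theorem~\ref{t:sphere} gives the correct exponent on spheres for $n=e^{\Theta(d)}$. Its proof shows that above the threshold no method of selecting pivots improves the exponent attained by random ones.

Our results concern schemes whose correctness rests on the triangle inequality. Some such restriction is unavoidable when only distances are counted, since $d+1$ distances determine a point of Euclidean $\mathbb R^d$. They do not prove the curse of dimensionality conjecture for general data structures \cite{Ind04}.

\end{document}
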